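# State-Dependent ALOHA Attains a Constant Fraction of the Optimal Uncertainty Reduction for Independent Finite Ergodic Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent, stationary, irreducible and aperiodic finite-state Markov sources report to a receiver over a slotted collision channel. We compare two designs by how much they reduce the entropy of the current source states. In the first, there is no feedback, a node transmits with a probability that depends only on its current state, and the receiver keeps only the last decoded value and its age. The second is an arbitrary protocol with memory, common randomness, unlimited payloads, full feedback and an optimal receiver. We prove that the first design, tuned to the source statistics, attains a fixed fraction of the reduction attained by the second, for any number of nodes and any such sources. The proof gives the fraction $1/1000$. Against protocols that send at most $\rho$ packets per slot on average, the fraction is $1-O(\sqrt\rho\,\ln^2(1/\rho))$ as $\rho\to0$, and the exponent $1/2$ is optimal. For copies of a fixed source, we find the exact many-node limit of ALOHA policies driven by the previous and current state. It is within a factor $20e$ of every protocol.

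## I. Introduction

Many monitoring networks run on very little. Their nodes receive no feedback and contend through ALOHA, and the application sees only the last value decoded from each source, with its time stamp. Munari [1] computed the uncertainty left by this simple estimator for two-state Markov sources, and numerically optimized access probabilities that depend on the previous and current state. The best policies he found differ markedly from the throughput-maximizing one. This raises a question that optimization within the class cannot settle: how much does such a design give up, compared with the best protocol of any kind?

For age of information, guarantees of this type are known. Slotted ALOHA is within a factor of about $2e$ of scheduling in large symmetric networks [2], and stationary randomized scheduling is within a factor two of optimal [3]. Feedback-free backoff has recently improved the ALOHA constant [4]. Results on source-aware metrics concern particular sources or policies. They cover random walks with feedback [5], state-dependent sampling on one link [6], random and reactive ALOHA with a receiver that uses every channel output [7], and entropy-based polling of binary sources [8]. One difficulty in going further is that entropy is nonlinear and silence is informative [7], [9]. A protocol can teach the receiver something by not transmitting, and a lost packet can spoil that inference.

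In this work, we answer the question up to a universal constant, for arbitrary collections of independent finite ergodic Markov sources. Performance is the reduction in uncertainty, that is, the mutual information between the current states and what the receiver knows. This quantity was proposed as a freshness measure in [10]. We show that state-dependent ALOHA with the simple estimator always attains at least $1/1000$ of the optimum over all protocols. Memory, feedback, scheduling and cross-layer information are therefore worth at most a constant factor together, whereas ignoring the current state can cost an unbounded factor. The fraction tends to one, uniformly over sources, when the competing protocol is limited to a small load or must serve many copies of the network. We also find the many-node limit of the optimization in [1], for any fixed source of the above kind.

The access rule behind these guarantees transmits in the states whose packets are worth more than a threshold. Comparing such a rule with an optimal one through a price is an idea familiar from prophet inequalities [11]. To account for silence we prove a reverse convexity inequality for relative entropy. It is related to bounds on the concavity deficit of entropy [12], but has no additive error term. This matters because the information on each source in a large network is close to zero.

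*Notation:* Logarithms are natural. Measures are nonnegative row vectors, ordered entrywise. The mass of $\nu$ is $|\nu|$, its normalization is $\bar\nu=\nu/|\nu|$, and $e_x$ is the unit mass at $x$. Relative entropy is $D(\cdot\|\cdot)$.

## II. System Model

There are $m\ge1$ nodes. Node $i$ observes a stationary Markov chain $X^{(i)}_n$ on a finite alphabet $\mathcal X_i$, with an irreducible and aperiodic transition matrix $P_i$. The chains are independent and need not be identical. We regard the alphabets as disjoint, call their union $\mathcal X$, and write $\pi(x)$ for the stationary probability of $x$ within its own chain. The node index is dropped when a single source is considered.

The channel output $Y_n$ in slot $n$ is *idle* if no node transmits and *collision* if two or more do. Otherwise it is the transmitted packet, with the identity of its sender.

In **state-dependent ALOHA**, a *rule* $\lambda:\mathcal X\to[0,1]$ is fixed. In every slot, a node in state $x$ sends that state with probability $\lambda(x)$, using a fresh coin. The load is $G=\sum_x\pi(x)\lambda(x)$. For each source, the receiver retains only the last decoded value $\hat X_n$ and its age $\Delta_n$, which is zero upon reception and infinite if nothing is ever received. In steady state, the total reduction in uncertainty is

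$$
\mathsf I_{\rm A}(\lambda)=\sum_{i=1}^m\Big[H(X^{(i)}_n)-H\big(X^{(i)}_n\,\big|\,\Delta^{(i)}_n,\hat X^{(i)}_n\big)\Big],
\qquad \mathsf I_{\rm A}=\sup_\lambda \mathsf I_{\rm A}(\lambda).
$$

For two-state sources, these rules are the policies of [1] with $\lambda_{00}=\lambda_{10}$ and $\lambda_{01}=\lambda_{11}$.

A **general protocol** starts in slot 1. All nodes and the receiver share a random seed $U$, independent of the sources. In slot $n$, the decision of node $i$ and the content of its packet are arbitrary measurable functions of $U$, of $X^{(i)}_0,\dots,X^{(i)}_n$, and of all previous outputs $Y^{n-1}$. With $\mathbf X_n$ the vector of all states, the protocol attains

$$
\mathsf I=\limsup_{T\to\infty}\frac1T\sum_{n=1}^T I(\mathbf X_n;U,Y^n).
$$

Since the sources are independent, $I(\mathbf X_n;U,Y^n)$ is at least the sum of the per-source informations. We use three benchmarks:

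- $\mathsf I^*$ is the supremum of $\mathsf I$ over all protocols.
- $\mathsf I^*(\rho)$ is the supremum over protocols whose long-run expected number of transmissions per slot is at most $\rho$.
- $\mathsf I^*_C$ is the supremum of $\mathsf I/C$ when $C$ independent copies of every source share the one channel.

**Remark.** *Collisions are treated exactly. In particular, we do not use the approximation in [1] that interference is independent across slots. Our guarantees concern the uncertainty that is removed. They do not bound the ratio of the uncertainties that remain.*

## III. Analysis

For a measure $\nu$ on the alphabet of one source, let

$$
\Phi(\nu)=|\nu|\,D(\bar\nu\|\pi),\qquad \Phi(0)=0 .
$$

This function is nonnegative, continuous, positively homogeneous and subadditive. For a discrete observation $Z$, we have $I(X_n;Z)=\sum_z\Phi\big(\mathsf P(X_n=\cdot\,,Z=z)\big)$.

Fix a rule $\lambda$. As in [1], we describe a source between transmissions by a terminating chain, here with matrix $A=P\,\mathrm{diag}(1-\lambda)$. Define the *value* of a packet sent in state $x$, and the total value per slot, as

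$$
u(x)=\sum_{j\ge0}\Phi(e_xA^j),\qquad \mathsf I_0=\sum_{x\in\mathcal X}\pi(x)\lambda(x)u(x).
$$

The series is finite because either the masses or the divergences decay geometrically. The number $\mathsf I_0$ is what the rule would attain if collisions did not destroy packets.

Let $\mathcal N=\{x:\lambda(x)<1\}$, and let $\theta$ be the maximum of $u$ on $\mathcal N$, or zero if $\mathcal N$ is empty. Every measure of the form $\nu A$ is supported on $\mathcal N$. Subadditivity gives

$$
\sum_{j\ge0}\Phi(\nu A^j)\le\theta|\nu|\qquad\text{for }\nu\text{ supported on }\mathcal N. \tag{1}
$$

Subadditivity bounds a mixture by its components. We also need to bound one component by the mixture and the other component. For $q>1$, put

$$
\omega_q(y)=q\,\frac{(1+y)^{1/q}-1}{y},\qquad \Omega_q(p)=\int_0^1\omega_q(s/p)\,\mathrm ds ,
$$

with $\omega_q(\infty)=\Omega_q(0)=0$. By concavity, $\omega_q$ decreases from 1 to 0, so $\Omega_q$ is increasing. Since $\omega_q(y)\le qy^{1/q-1}$,

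$$
\Omega_q(p)\le q^2p^{1-1/q}. \tag{2}
$$

**Lemma 1.** *For all measures $\nu\neq0$ and $\kappa$ on the alphabet of a source, and all $q>1$,*

$$
\big[1-\omega_q(|\nu|/|\kappa|)\big]\,\Phi(\nu)\le\Phi(\nu+\kappa)+(q-1)\Phi(\kappa).
$$

*Proof.* We may assume $\kappa\ne0$. Write $z=|\nu|$, $k=|\kappa|$, $M=z+k$ and

$$
c=z\,[1-\omega_q(z/k)]=M+(q-1)k-qM^{1/q}k^{1-1/q}.
$$

Let $f,g,h$ be the densities with respect to $\pi$ of the normalizations of $\nu$, $\nu+\kappa$ and $\kappa$, so that $zf=Mg-kh$. With $\varphi(f)=f\ln f-f+1$, we have $\Phi(\nu)=z\sum_y\pi(y)\varphi(f(y))$, and likewise for the other two measures. It therefore suffices to prove, pointwise,

$$
c\,\varphi(f)\le M\varphi(g)+(q-1)k\,\varphi(h).
$$

For every real $t$ we have $\varphi(g)\ge tg-e^t+1$. Use this for $g$, and with $-t/(q-1)$ in place of $t$ for $h$. The right side is then at least $R(zf)$, where

$$
R(y)=\sup_t\{ty-\psi(t)\},\qquad \psi(t)=M(e^t-1)+(q-1)k\big(e^{-t/(q-1)}-1\big).
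$$

We show that $\xi(f)=R(zf)-c\varphi(f)$ is nonnegative on $[0,\infty)$.

The derivative $\psi'$ is an increasing bijection of the real line. From $\psi(0)=0$ and $\psi'(0)=z$ we get $\xi(1)=\xi'(1)=0$. At the minimizer of $\psi$, both $Me^t$ and $ke^{-t/(q-1)}$ equal $M^{1/q}k^{1-1/q}$. Hence $R(0)=c$ and $\xi(0)=0$. Finally, if $t$ solves $\psi'(t)=zf$, then

$$
f\xi''(f)=z\frac{\psi'(t)}{\psi''(t)}-c=z\,\frac{1-w}{1+w/(q-1)}-c,\qquad w=\frac kM e^{-qt/(q-1)} .
$$

This expression is strictly increasing in $f$. If $\xi''(1)\le0$, then $\xi$ would be strictly concave on $[0,1]$, forcing $\xi(0)<0$. So for some $f_0\in[0,1)$, the function $\xi$ is concave on $[0,f_0]$ and convex on $[f_0,\infty)$. On the second interval it lies above its tangent at 1, which is zero. On the first it is concave and nonnegative at both ends. ∎

The next lemma limits what silence can convey. It applies to any causal way of ending the terminating chain early.

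**Lemma 2.** *Let $\nu_0$ be supported on $\mathcal N$, and let $\nu_j\le\nu_{j-1}A$ for $j\ge1$. Then $\sum_{j\ge0}\Phi(\nu_j)\le10\,\theta|\nu_0|$.*

*Proof.* Put $z_j=|\nu_j|$ and $d_j=\nu_{j-1}A-\nu_j$. The $z_j$ are nonincreasing, $|d_j|\le z_{j-1}-z_j$, and all these measures are supported on $\mathcal N$. For $l\le j$,

$$
\nu_lA^{j-l}=\nu_j+\sum_{h=l+1}^j d_hA^{j-h}. \tag{3}
$$

For $q=2$, the coefficient in Lemma 1 equals

$$
b(a)=\frac{a}{(1+\sqrt{1-a})^2},\qquad a=\frac{|\nu|}{|\nu+\kappa|},
$$

and $b$ is increasing.

Fix $s\in(0,2z_0)$. The set $J_s=\{j:s/2<z_j\le s\}$ is an interval of integers. If it is nonempty, let $l$ be its first element. For $j\in J_s$ the measure (3) has mass at most $s$, so Lemma 1 and subadditivity give

$$
b(z_j/s)\,\Phi(\nu_j)\le\Phi(\nu_lA^{j-l})+\sum_{h=l+1}^j\Phi(d_hA^{j-h}).
$$

Sum over $j\in J_s$ and apply (1). The masses of the $d_h$ involved add up to at most $z_l-s/2$. Therefore

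$$
\sum_{j\in J_s}b(z_j/s)\,\Phi(\nu_j)\le\theta\,\big(2\min\{s,z_0\}-s/2\big),
$$

which also holds when $J_s$ is empty. Integrating against $\mathrm ds/s$ over $(0,2z_0)$ yields

$$
\sum_j\Phi(\nu_j)\int_{1/2}^1\frac{b(a)}a\,\mathrm da\le(1+2\ln2)\,\theta z_0 .
$$

The integral equals $2\ln(1+2^{-1/2})-2(\sqrt2-1)>0.241$, while $1+2\ln2<2.39$. ∎

We next show that a perturbation of small mass changes the total value only a little, however long the chain survives.

**Lemma 3.** *Let $(\nu_j)_{j\ge1}$ have nonincreasing masses, all at most 1, and suppose that $\sum_{j\ge l}\Phi(\nu_j)\le\Theta|\nu_l|$ for every $l\ge1$. If $|\kappa_j|\le p$ for all $j$, then for every $q>1$,*

$$
\sum_{j\ge1}\Phi(\nu_j)\le\sum_{j\ge1}\Phi(\nu_j+\kappa_j)+(q-1)\sum_{j\ge1}\Phi(\kappa_j)+\Theta\,\Omega_q(p).
$$

*Proof.* By Lemma 1, it is enough to show that $\sum_j\omega_q(|\nu_j|/p)\Phi(\nu_j)\le\Theta\Omega_q(p)$. Place weight $\Phi(\nu_j)$ at the point $|\nu_j|\in[0,1]$. By assumption, each interval $[0,s]$ receives weight at most $\Theta s$. The level sets of the decreasing function $s\mapsto\omega_q(s/p)$ are intervals starting at 0. Its integral against these weights is thus at most $\Theta$ times its Lebesgue integral over $[0,1]$. ∎

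We can now bound every protocol in terms of an arbitrary rule. Call a transmission *pivotal* if at most one other node transmits in the same slot. A slot contains at most two pivotal transmissions.

**Proposition 1.** *Run any protocol on $C\ge1$ copies of the network. Suppose that its long-run expected number of pivotal transmissions per slot is at most $C\rho$. Then, for every rule $\lambda$ and every $q>1$,*

$$
\mathsf I/C\le\mathsf I_0+10\,\theta\,(G+\rho), \tag{4}
$$

$$
\mathsf I/C\le\mathsf I_0+\theta\big[(q+9)\rho+10q^2G^{1/q}\rho^{1-1/q}\big]. \tag{5}
$$

*Proof.* Fix a horizon $T$. For a given node, let $W$ consist of $U$ and the entire trajectories of all other sources. By the chain rule, $I(\mathbf X_n;U,Y^n)$ is at most the sum over nodes of $I(X_n;W,Y^n)$. We bound this term for one node.

*Checkpoints.* Using auxiliary coins that play no part in the protocol, *mark* each slot $n\ge1$ with probability $\lambda(X_n)$. The *checkpoints* are slot 0, the marked slots, and the slots in which the node makes a pivotal transmission. Let $\mathcal G_s$ be generated by $W$, by $X_0,\dots,X_s$ and by the marks up to $s$. The source is Markov with respect to this filtration, and $\mathcal G_s$ determines whether $s$ is a checkpoint.

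Let $s$ be the last checkpoint up to time $n$. Reveal $s$ to the receiver, together with the variables that generate $\mathcal G_s$. These determine $Y^s$. They also determine the outputs in $(s,n]$, by induction on the slot. Indeed, the actions of the other nodes follow from $W$ and the earlier outputs. If two or more of them transmit, the output is a collision. Otherwise our node is silent, since the slot is not a checkpoint.

For a checkpoint $s$, define

$$
\nu_{s,j}(y)=\mathsf P\big(X_{s+j}=y,\ \text{no checkpoint in }(s,s+j]\ \big|\ \mathcal G_s\big)
$$

for $j\le T-s$, and set $\nu_{s,j}=0$ for larger $j$. The posterior of $X_n$ given the revealed data is $\bar\nu_{s,n-s}$. Consequently,

$$
\sum_{n=1}^TI(X_n;W,Y^n)\le\mathbb E\sum_{\text{checkpoints }s\le T}V_s,\qquad V_s=\sum_{j\ge0}\Phi(\nu_{s,j}). \tag{6}
$$

*Bounding $V_s$.* We have $\nu_{s,0}=e_{X_s}$ and $\nu_{s,j}\le\nu_{s,j-1}A$. Lemma 2 therefore gives

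$$
\sum_{j\ge l}\Phi(\nu_{s,j})\le10\,\theta|\nu_{s,l}|\qquad(l\ge1). \tag{7}
$$

In particular, $V_s\le u(X_s)+10\theta$. The checkpoint $s=0$ thus contributes a bounded amount. If $s\ge1$ is unmarked, then $X_s\in\mathcal N$ almost surely, and Lemma 2 gives $V_s\le10\theta$.

Sum (6) over all nodes and divide by $CT$. Under this normalization, the expected number of marks is $G$, and the expected sum of $u(X_s)$ over them is $\mathsf I_0$. The expected number of unmarked checkpoints is at most $\rho+o(1)$ as $T\to\infty$. This proves (4).

*A finer bound at marked slots.* For $1\le j\le T-s$, let $d_j=\nu_{s,j-1}A-\nu_{s,j}$. Its mass is the conditional probability that the next checkpoint is $s+j$ and is unmarked. Put

$$
p_s=\sum_{j=1}^{T-s}|d_j|,\qquad \kappa_j=\sum_{h=1}^jd_hA^{j-h},
$$

with $\kappa_j=0$ for $j>T-s$. Then $|\kappa_j|\le p_s$, and $\nu_{s,j}+\kappa_j=e_{X_s}A^j$ for $j\le T-s$. By (1), $\sum_j\Phi(\kappa_j)\le\theta p_s$. Lemma 3, with (7) and (2), gives

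$$
V_s\le u(X_s)+(q-1)\theta p_s+10\,\theta q^2p_s^{1-1/q}.
$$

Distinct checkpoints have distinct successors. The normalized expected sum of $p_s$ over marked slots is therefore at most $\rho+o(1)$. By Hölder's inequality, that of $p_s^{1-1/q}$ is at most $G^{1/q}\rho^{1-1/q}+o(1)$. Adding $10\theta\rho$ for the unmarked checkpoints proves (5). ∎

The same lemma controls what the simple estimator loses to collisions.

**Proposition 2.** *For every rule $\lambda$ and every $q>1$,*

$$
\mathsf I_{\rm A}(\lambda)\ge(1-qG)\,\mathsf I_0-\theta G\,\Omega_q(G).
$$

*Proof.* Fix a node, and let $F_n=1$ if all other nodes are silent in slot $n$, and $F_n=0$ otherwise. The process $F$ is stationary and independent of the node's source and coins. By the union bound, $g=\mathsf P(F_n=0)\le G$. Let $r$ and $\mathsf J$ be the node's shares of the sums defining $G$ and $\mathsf I_0$.

Split the event $\{\Delta_0=j,\hat X_0=x\}$ according to whether the node transmitted in $(-j,0]$. This gives

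$$
\mathsf P(X_0=\cdot\,,\Delta_0=j,\hat X_0=x)=\pi(x)\lambda(x)\,(\nu_{x,j}+\kappa_{x,j}),\qquad \nu_{x,j}=(1-g)\,e_xA^j .
$$

Here $\kappa_{x,j}$ accounts for the histories with at least one such transmission, all of them lost. In particular, $\kappa_{x,0}=0$. The first of these transmissions occurs at a time independent of $F$, so $|\kappa_{x,j}|\le g$.

Now split $\pi(x)\lambda(x)\kappa_{x,j}$ according to the time $-l$ and the state $x'$ of the *last* transmission. Condition on $F$ and on the node's history up to $-l$. The joint law of $X_0$ and of no further transmission is then $e_{x'}A^l$. Thus $\pi(x)\lambda(x)\kappa_{x,j}$ is a nonnegative combination of the measures $e_{x'}A^l$. Summed over $(x,j)$, the coefficient of $e_{x'}A^l$ is at most $g\,\pi(x')\lambda(x')$, the probability of a lost transmission in state $x'$. By subadditivity,

$$
\sum_{x,j}\pi(x)\lambda(x)\Phi(\kappa_{x,j})\le g\,\mathsf J .
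$$

By (1), each sequence $(\nu_{x,j})_{j\ge1}$ satisfies the hypothesis of Lemma 3 with $\Theta=\theta$. Apply that lemma, add the terms with $j=0$, and sum over $x$ with weights $\pi(x)\lambda(x)$. We obtain

$$
(1-g)\mathsf J\le I(X_0;\Delta_0,\hat X_0)+(q-1)g\,\mathsf J+\theta r\,\Omega_q(g).
$$

Use $g\le G$ and sum over the nodes. ∎

It remains to find a rule for which $\theta G\le\mathsf I_0$. We first need an estimate for small access probabilities. Write $K(x)=\sum_{j\ge0}D(e_xP^j\|\pi)$.

**Lemma 4.** *There are a constant $B$ and a function $\epsilon(\ell)$, depending only on $P$, with $\epsilon(\ell)\to0$ as $\ell\to0$ and the following property. If $0<\ell<1$, $\nu_0=e_x$ and $(1-\ell)\nu_{j-1}P\le\nu_j\le\nu_{j-1}P$ for $j\ge1$, then*

$$
\Big|\sum_j\Phi(\nu_j)-K(x)\Big|\le\epsilon(\ell)+B\ell^2\sum_j|\nu_j| .
$$

*Proof.* We have $\bar\nu_j\ge(1-\ell)\bar\nu_{j-1}P$. The vector $\delta_j=\bar\nu_j-\bar\nu_{j-1}P$ therefore has zero sum and $\|\delta_j\|_1\le2\ell$. Powers of $P$ contract zero-sum vectors geometrically, so

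$$
\|\bar\nu_j-e_xP^j\|_1=\Big\|\sum_{h=1}^j\delta_hP^{j-h}\Big\|_1=O(\ell)
$$

uniformly in $j$. Bounding relative entropy by the $\chi^2$ divergence gives $\Phi(\nu_j)\le B|\nu_j|(\gamma^j+\ell^2)$ for some $B$ and some $\gamma<1$. This controls the terms with $j\ge J$. For fixed $J$, each earlier term tends to $D(e_xP^j\|\pi)$ as $\ell\to0$, uniformly over the admissible sequences. Let $\ell\to0$ and then $J\to\infty$. ∎

**Proposition 3.** *For every $G\in(0,1)$ there is a rule of load $G$ such that $u(x)\ge\theta$ whenever $\lambda(x)>0$. In particular, $\theta G\le\mathsf I_0$.*

*Proof.* We first check that $u$ is continuous in $\lambda$. Fix a source and let $\ell$ be the maximum of $\lambda$ on its alphabet. Some power $P^{n_0}$ has all entries at least $b_0>0$, so $|e_xA^{n_0}|\le1-b_0\ell$. The series for $u$ thus converges locally uniformly where $\ell>0$. The same bound gives $\sum_j|e_xA^j|=O(1/\ell)$, and Lemma 4 then gives continuity at $\ell=0$.

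We use the standard fixed-point argument for variational inequalities [13]. The rules of load $G$ form a nonempty compact convex set. Map $\lambda$ to the Euclidean projection onto this set of the vector $(\lambda(x)+\pi(x)u(x))_x$. By Brouwer's theorem the map has a fixed point, and there

$$
\sum_x\pi(x)u(x)\,[\lambda'(x)-\lambda(x)]\le0
$$

for every rule $\lambda'$ of load $G$. If $\lambda(x)>0$ and $\lambda(y)<1$, a little load can be moved from $x$ to $y$. Hence $u(x)\ge u(y)$. ∎

This is a threshold rule. A node always transmits in states with $u>\theta$, and never in states with $u<\theta$. For identical sources, applying the argument to one source with load $G/m$ gives a rule common to all nodes.

## IV. Results and Discussion

**Theorem 1.** *Consider any number of independent, stationary, irreducible and aperiodic finite-state Markov sources.*

*(a) State-dependent ALOHA with the simple estimator satisfies*

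$$
\mathsf I_{\rm A}\ge\mathsf I^*/1000 .
$$

*(b) For $0<\rho\le e^{-4}$,*

$$
\mathsf I_{\rm A}\ge\big(1-9\sqrt\rho\,\ln^2(1/\rho)\big)\,\mathsf I^*(\rho).
$$

*The same bound holds with $\mathsf I^*_C$ in place of $\mathsf I^*(\rho)$ when $\rho=2/C$.*

*(c) For every $0<\rho\le1/8$, there is a pair of such sources for which $\mathsf I^*(\rho)>0$ and $\mathsf I_{\rm A}\le(1-\sqrt\rho/3)\,\mathsf I^*(\rho)$.*

*Proof.* (a) Take the rule of Proposition 3 with $G=1/15$. By (4) with $C=1$ and $\rho=2$, we have $\mathsf I^*\le311\,\mathsf I_0$. Direct integration gives

$$
\Omega_2(1/15)=\tfrac4{15}\big(3-\ln\tfrac52\big)<0.55566 .
$$

Proposition 2 with $q=2$ then yields

$$
\mathsf I_{\rm A}\ge\big(1-\tfrac2{15}-0.55566\big)\mathsf I_0\ge0.311\,\mathsf I_0 .
$$

(b) In both cases the hypothesis of Proposition 1 holds with the stated $\rho$. Take the rule of Proposition 3 with $G=\sqrt\rho$, and let $q=\ln(1/G)\ge2$. Then $\rho/G=G$ and $G^{1-1/q}=eG$. From (5), Proposition 2 and (2),

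$$
\mathsf I/C\le\big[1+(q+9+10eq^2)G\big]\mathsf I_0,\qquad \mathsf I_{\rm A}\ge\big[1-(q+eq^2)G\big]\mathsf I_0 .
$$

The claim follows from $2q+9+11eq^2\le36q^2=9\ln^2(1/\rho)$.

(c) Put $\varepsilon=\rho/2$. In each slot, with probability $\varepsilon$, source 1 redraws its state uniformly from $M$ values. Source 2 is independent across slots. It equals 0 with probability $1-\varepsilon$, and is otherwise uniform on $\lceil M^{1/\varepsilon}\rceil$ other values. We let $M\to\infty$.

Suppose that node 1 reports each change of state and node 2 reports each nonzero state. The load is at most $\rho$. The last change of source 1 is lost with probability $\varepsilon$. The state of source 2 is unknown only in a collision, which has probability at most $\varepsilon^2$. By Fano's inequality,

$$
\mathsf I^*(\rho)\ge2(1-\varepsilon)\ln M-O(1).
$$

Now take any rule, and let $r$ be the mean access probability of node 1. Put $s=r+\varepsilon(1-r)$. Node 1 has transmitted since its last redraw with probability

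$$
\frac1M\sum_x\frac{\lambda(x)}{\lambda(x)+\varepsilon(1-\lambda(x))}\le\frac rs,
$$

by concavity. Its state is independent of the time of that redraw and of all earlier events. Conditioning also on whether a packet has since been delivered shows that node 1 contributes at most $\ln2+(r/s)\ln M$.

Node 2 delivers a nonzero state in the current slot with probability at most $\varepsilon(1-r)$. It therefore contributes at most $(1-r)\ln M+O(1)$. Moreover,

$$
\frac rs+1-r=2-\frac{s+\varepsilon/s-2\varepsilon}{1-\varepsilon}\le\frac2{1+\sqrt\varepsilon}.
$$

Hence

$$
\limsup_{M\to\infty}\frac{\mathsf I_{\rm A}}{\mathsf I^*(\rho)}\le\frac1{(1+\sqrt\varepsilon)(1-\varepsilon)},
$$

which is less than $1-\sqrt\rho/3$ for $\varepsilon\le1/16$. ∎

For identical sources, part (b) compares networks of different sizes. With $m$ nodes, the simple design removes, per node, at least a fraction $1-o(1)$ of what the best protocol removes with $Cm$ nodes. The error term vanishes as $C\to\infty$, uniformly in $m$ and in the source. Part (c) identifies the obstacle in the load-constrained comparison. A slow source needs repeated transmissions, and these collide with the reports of a fast one.

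Dependence on the current state cannot be dropped from Theorem 1. Take $m$ binary sources that are independent across slots, with $\mathsf P(X_n=0)=1/m$. A protocol whose access decisions ignore the current states learns at most one of them per slot, so it attains at most $(1+\ln m)/m$. This includes polling and age-based access. The rule that transmits exactly in state 0 attains at least $(\ln m)/e$, from the current slot's packet alone.

We now turn to large networks. It is observed in [1] that the uncertainty on each source then approaches its stationary entropy. The next theorem gives the rate for the best policy in that class, and a better constant in the comparison with general protocols.

**Theorem 2.** *Let the $m$ independent stationary sources share a fixed finite, irreducible and aperiodic transition matrix $P$, and let $K=\max_xK(x)$. Then $\mathsf I^*\le20K$ for every $m$.*

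*Let $\mathsf I_m$ be the supremum of the total reduction attained by the simple estimator, over feedback-free ALOHA policies common to all nodes whose access probability depends on the previous and current state. Then*

$$
\lim_{m\to\infty}\mathsf I_m=K/e .
$$

*The limit is attained by transmitting only in a state $x^*$ that maximizes $K(x)$, with probability $1/(m\pi(x^*))$.*

*Proof.* The first claim is (4) with $\lambda\equiv0$, for which $\theta=K$, and with $\rho=2$.

For the second, take any sequence of policies. Let $r$ be the mean access probability of a node, and $\ell$ its largest access probability over transitions that can occur. A node delivers a packet in a given slot with probability $d=r(1-r)^{m-1}$, and $md\le(1-1/m)^{m-1}$. We may assume $d>0$, so that the age is almost surely finite.

Let $w$ be the law of a delivered value, and set

$$
\nu_{x,j}(y)=\mathsf P\big(X_j=y,\ \text{no delivery in }(0,j]\ \big|\ x\text{ is delivered in slot }0\big).
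$$

The total reduction equals $md\sum_xw(x)\sum_j\Phi(\nu_{x,j})$. We also have

$$
d\sum_xw(x)\sum_j|\nu_{x,j}|=1,\qquad (1-\ell)\nu_{x,j-1}P\le\nu_{x,j}\le\nu_{x,j-1}P .
$$

By Lemma 2 with $A=P$, the total reduction is at most $10Kmd$. It therefore vanishes along any subsequence with $mr\to\infty$. If instead $mr$ is bounded, then $\ell=O(1/m)$ because $P$ is fixed. Lemma 4 then shows that the total reduction is

$$
md\sum_xw(x)K(x)+o(1). \tag{8}
$$

This is at most $K/e+o(1)$. The stated rule has $r=1/m$ and $w=e_{x^*}$, and gives equality. ∎

Consider a two-state source with transition probabilities $\alpha$ and $\beta$, where $\alpha+\beta\le1$. For a state with $\pi(x)=p$, the $j$-th term of $K(x)$ is the binary relative entropy between $p+(1-p)t$ and $p$, at $t=(1-\alpha-\beta)^j$. As a function of $t$, it vanishes with its derivative at 0, and its second derivative is

$$
\frac1{(1-t)\,\big(t+p/(1-p)\big)} .
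$$

This decreases in $p$, so $x^*$ is the rarer state. In large networks it is thus asymptotically optimal, within the class of Theorem 2, to report that state whether it has just been entered or persists, and never to report the other one. This agrees with the trend found numerically for asymmetric sources in [1]. For a fixed symmetric source, (8) shows that all policies of load one in the class have the same limit. The advantage of reacting to transitions then vanishes to first order as $m$ grows.

Symmetric sources also show that Lemma 2 is fairly tight. Reporting every transition over a private link gives $\nu_j=(1-\alpha)^je_x$, whose total value is $(\ln2)/\alpha$. On the other hand, as $\alpha\to0$,

$$
\alpha K=\sum_{n\ge1}\frac{\alpha}{2n(2n-1)\,[1-(1-2\alpha)^{2n}]}\longrightarrow\sum_{n\ge1}\frac1{8n^2(2n-1)}=0.14095\ldots
$$

The best constant in Lemma 2 therefore lies between $4.91$ and $10$.

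The constants in Theorem 1 are not claimed to be sharp, and the explicit bound in part (b) is informative only for $\rho$ below roughly $2\cdot10^{-7}$. The threshold rule requires the source statistics. It is obtained as a fixed point, and we do not give an efficient algorithm to compute it.

## V. Conclusions

For independent finite ergodic Markov sources on a collision channel, suitably tuned state-dependent ALOHA, with a receiver that stores one value and its age per source, removes a universal fraction of the uncertainty that any protocol can remove. Against protocols of small load $\rho$, the worst-case relative loss is of order $\sqrt\rho$, up to a squared logarithm. For many copies of a fixed source, the best policy driven by the previous and current state attains $K/e$ in the limit, while no protocol exceeds $20K$. The best universal constant remains open, as does the case of correlated sources.
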